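# Certified Continual Unlearning Might as Well Be Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning-unlearning (CLU) asks a learner to absorb tasks one at a time and later remove any of them without revisiting their data. Regularization-based learners summarize each task at the current model, so every summary depends on earlier tasks. Model merging summarizes each task in isolation, which makes deletion trivial. We prove that, over an unbounded horizon, dependence on history brings no advantage. For every learner and every $(\varepsilon,\delta)$, the least storage per task that permits certified unlearning **equals** the least channel capacity of a merging scheme with the same guarantee. No assumption is made on the loss or the update rule. Consequently, a learner with linear storage that can exactly erase any one task from its state is exactly simulated by merging, even when no request ever arrives. For deterministic learners with subquadratic storage, a version of this reduction holds at polynomial horizons. As an application, we determine the price of unlearning for smooth, strongly convex losses in dimension $d\ge2$. A regularized learner that need only erase its latest task attains excess risk $O(1/n)$ on $n$ tasks. If any task may be erased, the optimal rate with linear storage is $n^{-2/d}$, up to logarithms.

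## 1 Introduction

A deployed model keeps receiving new tasks, and the owners of old tasks may ask for their influence to be removed. Certified unlearning requires the resulting model to be statistically close to one retrained on the retained data (Guo et al., 2020; Sekhari et al., 2021). Continual learning (CL) makes this difficult because past data are discarded. Whatever a future deletion needs must be recorded during learning.

Two designs address this problem. The first corrects a sequential learner. Hu et al. (2026) analyze corrections for $\ell_2$ regularization. Anonymous (2027), our starting point, extends them to regularization-based CL (Reg-CL) in general, including EWC (Kirkpatrick et al., 2017), with storage linear in the number of tasks. Its error bounds contain a *regularizer mismatch* term, which arises because the summaries of retained tasks were computed at models shaped by deleted ones. It suggests that richer regularizers carry an unavoidable unlearning cost, but its unlearning results are upper bounds for particular methods. The second design processes tasks or shards separately and combines the results (Cao & Yang, 2015; Bourtoule et al., 2021; Liu & Soatto, 2023; Kuo et al., 2025). It has no mismatch, but it cannot use past knowledge to decide what to record about a new task.

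Can some algorithm obtain the benefits of both? Existing storage bounds do not answer this. Ghazi et al. (2023) give ticketed schemes for mergeable hypothesis classes. Cherapanamjeri et al. (2025) bound the storage of realizability testing by combinatorial dimensions, and Radić et al. (2026) prove memorization lower bounds for forget-only unlearning. In those models a request returns the deleted examples. We study requests that only name tasks, as in the algorithms of Anonymous (2027), and we characterize all systems that serve them. Our contributions are as follows.

- In Section 4, we prove that the optimal storage rate of CLU equals the optimal capacity of merging. To our knowledge, this is the first exact characterization of that rate for arbitrary learners.
- In Section 4.1, we show that the ability to erase a single task from the state already forces this structure.
- In Section 4.2, we give a polynomial-horizon reduction for deterministic learners with subquadratic storage. It fails with quadratic storage, and also for randomized approximate systems.
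- In Section 5, we prove that unlearning turns a dimension-free learning rate into one with a curse of dimensionality. This establishes a retention–unlearning trade-off over all linear-storage algorithms.

The closest result in spirit, and the source of our title, is the reduction of turnstile streaming algorithms to linear sketches (Li et al., 2014). That reduction also needs very long streams (Kallaugher & Price, 2020). Its deletions supply the deleted item, and its proof is algebraic. Ours is closer to information-theoretic de Finetti theorems (Brandão & Harrow, 2013).

## 2 Problem Formulation for CLU

### 2.1 Two-Stage CLU Systems

Let $\mathcal X$ be a finite set of $K\ge2$ possible tasks, such as all datasets of bounded size and precision. Let $\mathcal W$ be a compact metric space of models, such as a closed parameter ball. Projecting noisy outputs onto a ball preserves certification. For $x\in\mathcal X^t$ and $R\subseteq[t]$, write $x_R$ for the subsequence indexed by $R$.

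A *CLU system* keeps a binary memory string. At time $t$ it performs two stages.

**Learning.** It reads task $x_t$, updates its memory, and discards the task.

**Unlearning.** It reads a possibly empty set $S_t\subseteq[t]$ of indices not yet deleted, updates its memory, and publishes a model.

Both stages may use the time, the request history, fresh coins, and a random tape drawn independently of the input. These resources are free, and computation is unrestricted.

Let $m(t)$ be the expected memory length after the learning stage at time $t$, maximized over streams and allowed request histories. The *rate* of the system is $\limsup_t m(t)/t$. A *single-request history* has $S_1=\dots=S_{t-1}=\emptyset$, with $S_t$ arbitrary.

### 2.2 Objectives and Guarantees

One definition covers both certification and accuracy.

**Definition 2.1 (Specification).** A specification $\mathcal C$ assigns to each nonempty task sequence $x$ a nonempty, convex, weakly closed set $\mathcal C(x)$ of laws on $\mathcal W$. A system *meets* $\mathcal C$ if, for every time, stream $x$, and allowed history with nonempty retained set $R$, the law of the published model lies in $\mathcal C(x_R)$.

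For example, let $A(x)$ be the output law of any learner, including its publishing noise. Then *$(\varepsilon,\delta)$-certification for $A$* is the specification consisting of the laws $P$ such that, for all measurable $O$,
$$P(O)\le e^\varepsilon A(x)(O)+\delta,\qquad A(x)(O)\le e^\varepsilon P(O)+\delta. \tag{1}$$
This set is weakly closed, since indicators can equivalently be replaced by continuous functions into $[0,1]$. The parameters $\varepsilon,\delta$ may depend on the length of $x$.

For continuous losses, an upper bound on expected excess risk over the retained tasks is also a specification. This second example applies even when the reference noise depends on the request history, as it does in Anonymous (2027).

A stronger requirement concerns the internal state. It follows the notion of history independence (Naor & Teague, 2001).

**Definition 2.2 (Erasure).** Consider a learner that publishes from its state, meaning its tape and memory, and the number of retained tasks. Let $\Sigma(x)$ be the law of the state after learning $x$ without requests. The learner *erases with leakage $(\delta_t)$* if there are randomized maps $\mathrm{Del}_{t,i}$ on states such that
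$$\mathrm{TV}\big(\mathrm{Del}_{t,i}(\Sigma(x)),\,\Sigma(x_{[t]\setminus\{i\}})\big)\le\delta_t\qquad\text{for all }t,\ x\in\mathcal X^t,\ i\in[t].$$
Erasure is *exact* if all $\delta_t=0$.

All proofs are given in the appendices.

## 3 Preliminary Results for Merging

**Definition 3.1 (Merging scheme).** A merging scheme consists of a public random variable $Z$ independent of the tasks, one randomized encoder, and a randomized merger for each length $n$. Given $Z$, the tasks are encoded independently as $M_i\sim\mathrm{Enc}(\cdot\mid Z,x_i)$. The merger produces a model from $(Z,M_1,\dots,M_n)$. The scheme *meets* $\mathcal C$ if its output law on every $x$ lies in $\mathcal C(x)$. Its *capacity* is
$$\max_\mu I_\mu(X;M\mid Z),$$
where $X\sim\mu$ and $\mu$ ranges over laws on $\mathcal X$.

The encoder sees neither the other tasks, nor its own position, nor $n$. Averaging independently fine-tuned models is an example. So is summing penalties computed from one task each. In general the merger can be any function of the ordered summaries.

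Standard channel simulation turns capacity into storage.

**Lemma 3.2.** *Suppose a merging scheme of capacity at most $B$ meets $\mathcal C$. Then each of the following exists and meets $\mathcal C$ on all histories:*

1. *a CLU system of rate at most $B$;*
2. *an exactly erasing learner that stores at most $B+2\log(B+3)+3$ expected bits per retained task and deletes a task by discarding its record.*

## 4 Equivalence of CLU and Merging

Our main result is the converse, with no loss in rate or in the guarantee.

**Theorem 4.1.** *For every specification $\mathcal C$ and every finite $B\ge0$, the following are equivalent.*

1. *Some CLU system of rate at most $B$ meets $\mathcal C$ on single-request histories.*
2. *Some CLU system of rate at most $B$ meets $\mathcal C$ on all histories.*
3. *Some merging scheme of capacity at most $B$ meets $\mathcal C$.*

The theorem has three consequences for CLU design.

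**Regularizer mismatch can always be removed.** Any guarantee achieved with history-dependent summaries is achieved at the same rate with history-independent ones.

**Interleaving requests costs no additional rate.** A single request is forward-synchronous in the sense of Anonymous (2027), yet it is as costly as an arbitrary asynchronous sequence. The storage saving found there relies on short gaps between requests.

**Protecting the state is almost free.** By Lemma 3.2, a certificate for each published model can be supplemented with exact erasure of the whole state, at an additive cost of $O(\log(B+2))$ bits per task.

The proof feeds the system a long random stream and examines the posterior law of each task given the memory. Revealing a negligible number of tasks makes a random sample of the others nearly conditionally independent. At a suitable time scale, their posteriors are also nearly identically distributed. In the limit, these posteriors become the messages of a merging scheme. A minimax argument then removes the dependence on the input distribution.

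### 4.1 Erasing One Task

Theorem 4.1 uses requests that delete most of the stream. A practitioner might never promise to serve these. However, erasure of the state can be iterated, so a promise about one deletion suffices.

**Corollary 4.2.** *Suppose a learner has rate at most $B$ on request-free streams and erases with leakage $(\delta_t)$. Let $A(x)$ be its output law on $x$. There is a single merging scheme of capacity at most $B$ whose output law on every $x\in\mathcal X^n$, for every $n$, is within total variation $\sum_{t>n}\delta_t$ of $A(x)$. Under exact erasure, the two laws are equal.*

The conclusion concerns ordinary learning on streams of every length, with no deletion taking place.

### 4.2 Short Horizons

Call a deterministic learner *erasing up to time $N$* if its states $\sigma(x)\in\{0,1\}^{m(|x|)}$, for $|x|\le N$, satisfy two conditions:

- $\sigma(x,y)$ is determined by $|x|$, $\sigma(x)$ and the new task $y$;
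- the state of $x$ with its $i$-th task removed is determined by $|x|$, $\sigma(x)$ and $i$.

Take $m$ to be nondecreasing, with $m(1)\ge1$. Here $\mathcal X$ may be infinite.

**Theorem 4.3.** *Suppose a deterministic learner is erasing up to time $2vn$, where $v,n$ are positive integers with $m(2vn)<v^2n$. There is a deterministic encoder with messages of at most*
$$v\big(m(n)+\log(n\,m(n)+1)\big)$$
*bits such that, on every stream of length at most $n$, the messages determine the learner's state.*

If $m(t)\le Bt$ for an integer $B$, take $v=2B+1$. The horizon is then $O(Bn)$ and the messages have $O(B^2n)$ bits, however large the tasks are. If $m(t)\le Bt^{1+a}$ with fixed $a<1$, any $v>(4Bn^a)^{1/(1-a)}$ works, and both quantities remain polynomial.

The next result shows why the hypotheses are needed.

**Proposition 4.4.**

1. *For every $k\ge2$, some deterministic erasing learner uses $t\lceil\log k\rceil+\binom t2$ bits, while deterministic merging needs $k$-bit messages to reproduce its outputs.*
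2. *For infinitely many $k$, there are a finite task set and a learner $A$ with the following properties. For all $N$ and $\delta\in(0,1)$, some randomized system is $(0,\delta)$-certified for $A$ up to time $N$ using $O(\log(kN/\delta))$ bits per task. Every merging scheme within total variation $1/10$ of $A$ has capacity at least $k^{1/3}$.*

Thus Theorem 4.1, in its full generality, has no polynomial-horizon version.

## 5 Reg-CL Algorithm Choice under Unlearning

The equivalence transfers lower bounds from one-shot distributed learning to CLU. We use it to quantify the trade-off between learning and unlearning.

Let $d\ge2$, and let $\mathcal F$ contain the $C^2$ task losses on $\mathbb R^d$ with
$$\tfrac12I\preceq\nabla^2f\preceq\tfrac32I,\qquad\|\nabla f(0)\|\le1.$$
Let $\mathcal W$ be the ball of radius $2$. It contains the minimizer of every $f\in\mathcal F$, and $\|\nabla f\|\le4$ on it.

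Tasks are drawn independently from an unknown, finitely supported law $P$ on $\mathcal F$. With $F_P=\mathbb E_{f\sim P}f$, define the CL excess risk of the model $W_n$ learned from $n$ tasks as
$$\mathcal E_n(P)=\mathbb E F_P(W_n)-\min F_P.$$

**Theorem 5.1.**

1. ***Erasing the latest task.*** *Accumulated-$\ell_2$ Reg-CL with rounded updates stores $6d$ bits per task, can exactly erase its most recent retained task any number of times, and has $\mathcal E_n(P)\le49/n$ for all $n$ and $P$.*

2. ***Deleting arbitrary tasks.*** *Let $B\ge1$ and $\delta<1/4$. Suppose that, on every finite subset of $\mathcal F$, a learner $A$ has an $(\varepsilon,\delta)$-certified system of rate at most $B$. Then for every $n$ there is a law $P$, supported on two tasks, on which $A$ has*
$$\mathcal E_n(P)\ge c\,e^{-\varepsilon}\big(\tfrac14-\delta\big)(Bn)^{-2/d}.$$
*Here $c>0$ is an absolute constant. The bound applies with $\varepsilon=\delta=0$ to every exactly erasing learner of rate at most $B$.*

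3. ***Matching rate.*** *Some exactly erasing learner stores one bit per task and has $\mathcal E_n(P)\le C_d\,n^{-2/d}\log^5n$ for all $n\ge2$ and $P$.*

To reach a small constant risk, the first learner stores $O(d)$ bits in total. A learner that can erase any task needs $Bn\ge2^{\Omega(d)}$. The sequential learner knows roughly where the optimum is, and records each task only there. By Theorem 4.1, a learner that supports arbitrary deletions can gain nothing from this knowledge.

The exponent $2/d$ is that of one-shot federated learning (Salehkaleybar et al., 2021), and Part 3 adapts their multiresolution estimator. What is new is that this exponent binds sequential learners.

A curse of dimensionality also appears at short horizons. For deterministic learners with $m(t)\le Bt$ that are erasing only up to time $(4B+2)n$, with $B$ an integer, substituting Theorem 4.3 into the proof of Part 2 gives risk $\Omega((Bn)^{-4/d})$.

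## 6 Conclusion

Over an unbounded horizon, continual unlearning with linear storage has exactly the power of merging independently encoded tasks. Sequential learning can keep its advantage only outside this setting: for example, with restricted requests, renewed data access, superlinear storage, or non-summable leakage. Our reductions are information-theoretic. Whether efficient CLU systems yield efficient merging schemes remains open.

## A Notation and Standard Tools

Logarithms are base two, and auxiliary spaces are standard Borel. Let $\Delta$ be the simplex of laws on $\mathcal X$. Write $\mathcal P(E)$ for the laws on a compact metric space $E$, with the weak topology. It is again compact and metrizable. We abbreviate $\int f\,d\nu$ as $\nu f$.

We use two elementary inequalities. A random binary string of expected length at most $m$ has entropy at most $m+\log(e(m+1))$. For independent $U_1,\dots,U_N$ and any $G$,
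$$\sum_iI(U_i;G)\le I(U_{1:N};G). \tag{2}$$

We also use the following published results.

**(T1) Capacity** (Kemperman, 1974). A channel $x\mapsto P_x$ with finite input set and capacity $C$ has an input law $\mu^*$ such that $\mathrm{KL}(P_x\|\sum_y\mu^*(y)P_y)\le C$ for every $x$.

**(T2) Channel simulation** (Li & El Gamal, 2018, proof of Theorem 1). For any law $Q$ there is a random marked sequence $(Y_i,T_i)_{i\ge1}$ with the following property. Given $P$ with $\mathrm{KL}(P\|Q)<\infty$, one can select from it an index $\kappa$ with $Y_\kappa\sim P$ and $\mathbb E\log\kappa\le\mathrm{KL}(P\|Q)+2$.

**(T3) Minimax** (Sion, 1958). For a continuous function on a product of compact convex sets, convex in its first argument and concave in its second, $\min\max=\max\min$.

**(T4) Shattering** (Sauer, 1972). A class of Boolean functions on $s$ points that shatters no $v$ points has at most $(s+1)^{v-1}$ members.

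**(T5) Adjacency labels** (Hatami & Hatami, 2022, Theorem 1.4). There is a graph family $\mathcal G$, closed under isomorphism and induced subgraphs, with $2^{O(k\log k)}$ members on vertex set $[k]$ and the following property. Any vertex labeling from which a common decoder determines adjacency, using only the two labels, needs $\Omega(k^{2/5})$ bits per label for infinitely many $k$.

## B Proofs for the Equivalence

### B.1 From Merging to Storage

*Proof of Lemma 3.2.* Apply (T1) to the channel $x\mapsto(Z,M)$. It gives laws $Q_Z$ with
$$\mathbb E_Z\,\mathrm{KL}\big(\mathrm{Enc}(\cdot\mid Z,x)\,\|\,Q_Z\big)\le B\qquad\text{for every }x.$$
For a block of $j$ tasks, apply (T2), given $Z$, to the product of their message laws and the reference $Q_Z^{\otimes j}$. The random sequence is generated from $Z$ and an independent *tag* on the tape. Then $\mathbb E\log\kappa\le jB+2$.

The prefix-free Elias code for $\kappa$ has length at most $\log\kappa+2\log(1+\log\kappa)+1$. By Jensen's inequality, the expected cost of the block is at most
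$$jB+2\log(jB+3)+3. \tag{3}$$

For Part 1, use consecutive blocks of lengths $1,2,3,\dots$, and keep the unfinished block uncompressed. At time $t$ there are $O(\sqrt t)$ blocks and $O(\sqrt t)$ uncompressed tasks, so $m(t)\le Bt+o(t)$. To publish, decode the stored messages, draw messages for the uncompressed tasks, and merge those of the retained tasks. Given $Z$, these messages are independent with the prescribed laws.

For Part 2, use blocks of length one. The tape holds $Z$ and an infinite sequence of independent tags. To delete task $i$, remove its codeword and its tag. The remaining state has exactly the law obtained by learning the retained tasks, and (3) gives the storage bound. ∎

This proves $3\Rightarrow2$ in Theorem 4.1, and $2\Rightarrow1$ is immediate. For $1\Rightarrow3$, fix a system of rate at most $B$ that meets $\mathcal C$ on single-request histories.

### B.2 Removing Dependence between Tasks

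The first step adapts the pinning argument of Montanari (2008) and Raghavendra & Tan (2012).

**Lemma B.1.** *Fix a full-support $\mu\in\Delta$, an integer $\ell\ge1$, and $\eta>0$. There are jointly distributed variables $X=(X_1,\dots,X_\ell)\sim\mu^{\otimes\ell}$, $V$, and $W_R$ for each nonempty $R\subseteq[\ell]$, such that:*

*(a) $W_R$ is conditionally independent of $X$ given $V$, and its law given $X_R=x$ lies in $\mathcal C(x)$;*

*(b) $\frac1\ell\sum_jI(X_j;V)\le B+\eta$;*

*(c) $\sum_jH(X_j\mid V)-H(X\mid V)\le\eta$.*

*Proof.* Put $k_0=\lceil\ell^2\log K/\eta\rceil$ and $N=\ell r$, where $r$ will be large. Feed the system $U\sim\mu^{\otimes N}$, with no request before time $N$. Let $Y$ be its tape and memory after the last learning stage. The tape is independent of $U$, so
$$I(U;Y)\le m(N)+\log(e(m(N)+1)). \tag{4}$$

Split $[N]$ into $\ell$ consecutive blocks of size $r$. A *transversal* picks one uniform position from each block, independently. Let $T,T_1,T_2,\dots$ be independent transversals, independent of $(U,Y)$. Define
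$$G_k=(Y,T_1,U_{T_1},\dots,T_k,U_{T_k}),\qquad h_k=H(U_T\mid T,G_k).$$
The numbers $h_k$ are nonincreasing and lie in $[0,\ell\log K]$. Hence some $k<k_0$ satisfies
$$I(U_T;U_{T_{k+1}}\mid T,T_{k+1},G_k)=h_k-h_{k+1}\le\eta/\ell. \tag{5}$$
Set $X=U_T$ and $V=(G_k,T)$. Then $X\sim\mu^{\otimes\ell}$, independently of $T$. Let $W_R$ be the model published from $Y$, with fresh coins, when the request at time $N$ retains exactly $\{T(j):j\in R\}$.

For (a), $W_R$ is a function of $V$ and fresh coins. Given $(U,T)$, its law lies in $\mathcal C(X_R)$. Its law given $X_R=x$ is therefore a finite mixture of members of $\mathcal C(x)$.

For (b), inequality (2) gives
$$\frac1\ell\sum_jI(X_j;V)=\frac1N\sum_{i=1}^NI(U_i;G_k)\le\frac{I(U;Y)+k_0\ell\log K}{N}.$$
By (4), this is at most $B+\eta$ for large $r$.

For (c), the chain rule writes the left side as
$$\sum_{j=2}^\ell I\big(U_{T(j)};\,U_{T(1)},\dots,U_{T(j-1)}\mid T,G_k\big).$$
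The $j$-th term averages a mutual information, conditioned on $G_k$, over independent uniform positions in the first $j$ blocks. This average is unchanged if the first $j-1$ positions are taken from $T_{k+1}$ instead of $T$. Each term is therefore at most the left side of (5). Summing proves (c). ∎

### B.3 Removing Dependence on Position

The tasks are now nearly independent given $V$, but different positions may be recorded differently. We pass to a window of random scale, as in Drucker (2013) and Feige et al. (2017).

**Lemma B.2.** *For each full-support $\mu\in\Delta$, some merging scheme meets $\mathcal C$ and has $I_\mu(X;M\mid Z)\le B$.*

*Proof.* For an integer $q\ge2$, apply Lemma B.1 with $\ell=q^{q^2}$ and $\eta=1/q$. Let $p_j\in\Delta$ be the posterior law of $X_j$ given $V$. Identify $[\ell]$, in order, with the leaves of a complete $q$-ary tree of depth $q^2$. For a node $J$, let $\nu_J\in\mathcal P(\Delta)$ be the empirical measure of the posteriors at its leaves.

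Independently of everything so far, choose a uniform depth in $\{0,\dots,q^2-1\}$ and a uniform node $J$ at that depth. Let $J_1,\dots,J_q$ be its children in order, and choose independent uniform leaves $j_a$ below $J_a$. For $n\le q$, put $R=\{j_1<\dots<j_n\}$ and let $Q_n^q$ be the law of
$$(\nu_J,\ p_{j_1},\dots,p_{j_n},\ W_R)\ \in\ \mathcal P(\Delta)\times\Delta^n\times\mathcal W.$$
These spaces are compact. Along a diagonal subsequence, $Q_n^q$ converges to some $Q_n$ for every $n$. All $Q_n$ have the same first marginal $\Lambda$. We establish four properties of the limit.

**Product form.** Let $f:\Delta\to[-1,1]$ be continuous. Fix $V$, and let $s_h$ be the average of $(\nu_Jf)^2$ over nodes of depth $h$. Since $\nu_J$ is the average of its children's measures, $s_{h+1}-s_h$ is the average, over those nodes, of
$$\frac1q\sum_{a=1}^q(\nu_{J_a}f-\nu_Jf)^2.$$
These $q^2$ increments sum to at most $1$. Thus, for each $a$,
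$$\mathbb E(\nu_{J_a}f-\nu_Jf)^2\le1/q.$$
Given $(V,J)$, the leaves $j_a$ are independent. For continuous $g,f_1,\dots,f_n$ bounded by $1$ in absolute value, it follows that
$$\Big|\mathbb E\Big[g(\nu_J)\prod_af_a(p_{j_a})\Big]-\mathbb E\Big[g(\nu_J)\prod_a\nu_Jf_a\Big]\Big|\le n/\sqrt q.$$
Therefore the $(\nu,p_1,\dots,p_n)$-marginal of $Q_n$ is
$$\Lambda(d\nu)\,\nu(dp_1)\cdots\nu(dp_n). \tag{6}$$

**Barycenter.** The vector $\int p\,\nu_J(dp)$ is the conditional expectation, given $(V,J)$, of the empirical law of the tasks below $J$. There are at least $q$ such tasks, and they are independent with law $\mu$. By Jensen's inequality,
$$\mathbb E\Big\|\int p\,\nu_J(dp)-\mu\Big\|_2^2\le1/q.$$
Hence $\Lambda$-almost every $\nu$ has barycenter $\mu$.

**Information.** A uniform leaf below $J$ is uniform in $[\ell]$. So $\mathbb E\int\mathrm{KL}(p\|\mu)\,\nu_J(dp)$ equals the left side of Lemma B.1(b). The integrand is continuous because $\mu$ has full support. Passing to the limit gives
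$$\iint\mathrm{KL}(p\|\mu)\,\nu(dp)\,\Lambda(d\nu)\le B. \tag{7}$$

**Output law.** Lemma B.1(c) bounds the expected divergence of the posterior of $X$ from the product of its marginals. By data processing and Pinsker's inequality, for every $x\in\mathcal X^n$,
$$\mathbb E\Big|\Pr(X_R=x\mid V,R)-\prod_ap_{j_a}(x_a)\Big|\le q^{-1/2}.$$
The conditional independence in Lemma B.1(a) then gives, for continuous $\phi:\mathcal W\to[-1,1]$,
$$\Big|\mathbb E\big[\phi(W_R)\mathbf 1\{X_R=x\}\big]-\mathbb E\Big[\phi(W_R)\prod_ap_{j_a}(x_a)\Big]\Big|\le q^{-1/2}.$$
Since $\Pr(X_R=x)=\prod_a\mu(x_a)$, the law of $W_R$ given $X_R=x$ converges weakly to
$$P_x(dw)=\int\prod_a\frac{p_a(x_a)}{\mu(x_a)}\ Q_n(d\nu,dp_{1:n},dw), \tag{8}$$
where $\nu$ and $p_{1:n}$ are integrated out. Each law in this convergent sequence is a finite mixture, over $R$, of members of $\mathcal C(x)$. Thus $P_x\in\mathcal C(x)$.

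**The scheme.** Draw $Z=\nu\sim\Lambda$. Encode task $x$ by a point $p\in\Delta$ drawn from
$$\frac{p(x)}{\mu(x)}\,\nu(dp).$$
This is a probability measure by the barycenter property. Merge by sampling $w$ from its conditional law given $(\nu,p_{1:n})$ under $Q_n$.

By (6), the output law on $x$ is exactly (8), so the scheme meets $\mathcal C$. When $X\sim\mu$, the message has law $\nu$ given $Z$, and the posterior of $X$ is $p$. Hence $I_\mu(X;M\mid Z)$ is the left side of (7). ∎

### B.4 Removing Dependence on the Input Distribution

*Proof of $1\Rightarrow3$ in Theorem 4.1.* We represent schemes by their posteriors (Blackwell, 1951) and apply minimax, as is done for prior-free information cost (Braverman, 2012).

Run any merging scheme on independent uniform tasks. Let $p_a$ be the posterior of task $a$ given $(Z,M_a)$, and let $\nu$ be the law of $p_1$ given $Z$. Let $Q_n$ be the joint law of $\nu$, $p_{1:n}$, and the output. Then (6) holds for a common $\Lambda$, supported on measures with uniform barycenter. Given $Z$ and the messages, the tasks are independent with laws $p_a$. So the output law on $x$ is (8) with uniform $\mu$.

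Conversely, any sequence $Q=(Q_n)$ with these marginal properties arises from a scheme, by the last step of Lemma B.2.

Let $\mathcal Q$ be the set of such sequences whose output laws meet $\mathcal C$. It is nonempty by Lemma B.2. The marginal conditions are closed and preserved under mixtures. The map (8) is continuous and affine. Hence $\mathcal Q$ is a compact convex subset of $\prod_n\mathcal P(\mathcal P(\Delta)\times\Delta^n\times\mathcal W)$.

Given $Z$, the message law on input $x$ has density $Kp(x)$ relative to the message law on a uniform input. Thus, for any $\mu\in\Delta$, the information $I_\mu(X;M\mid Z)$ equals
$$\Phi(Q,\mu)=K\int\Big[\sum_x\mu(x)p(x)\log p(x)-\langle\mu,p\rangle\log\langle\mu,p\rangle\Big]\,dQ_1.$$
This function is jointly continuous, affine in $Q$, and concave in $\mu$.

Lemma B.2 gives $\min_Q\Phi(Q,\mu)\le B$ for full-support $\mu$. By continuity and compactness, this holds for all $\mu$. By (T3), some $Q\in\mathcal Q$ has $\max_\mu\Phi(Q,\mu)\le B$. Its scheme proves statement 3. ∎

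*Proof of Corollary 4.2.* Serve a single request at time $N$ by applying the deletion maps one at a time. If $n$ tasks remain, data processing and the triangle inequality put the state within total variation $\sum_{t=n+1}^N\delta_t$ of the retrained state. The system therefore meets (1) with $\varepsilon=0$ and $\delta=\sum_{t>n}\delta_t$. Apply Theorem 4.1. ∎

## C Short-Horizon Analysis

*Proof of Theorem 4.3.* We use shattering, as in one-way communication bounds (Kremer et al., 1999).

A *probe* is a triple $(t,s,b)$, where $0\le t<n$, $s$ is the state of some stream of length $t$, and $b\in[m(t+1)]$. There are at most $n\,m(n)2^{m(n)}$ probes. Each task $y$ defines a Boolean function $\tau_y$ on probes. Its value at $(t,s,b)$ is bit $b$ of the state obtained by learning $y$ from $s$.

Suppose the class $\{\tau_y\}$ shatters $v$ probes $(t_l,s_l,b_l)$. Choose streams $c_l$ of length $t_l$ with state $s_l$, and consider
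$$(c_1,\dots,c_v,\ y_1,\dots,y_{vn}).$$
This stream has a fixed length of at most $2vn$. From its state, deleting everything except $c_l$ and $y_j$ recovers $\tau_{y_j}(t_l,s_l,b_l)$.

By shattering, these $v^2n$ bits take all possible values as the $y_j$ vary. Hence $m(2vn)\ge v^2n$, a contradiction.

By (T4), there are at most $(n\,m(n)2^{m(n)}+1)^{v-1}$ distinct functions $\tau_y$. Encode $y$ by the index of $\tau_y$, which fits in the stated number of bits. The merger starts from the empty-stream state and replays the transitions. ∎

*Proof of Proposition 4.4.* In both parts the learner outputs $0$ on streams of length one.

**Part 1.** A task is a pair $(u,z)\in[k]\times\{0,1\}^k$. The learner outputs $z_2(u_1)$, using the first two retained tasks. It stores all $u_i$ and all bits $z_j(u_i)$ with $i<j$. This state supports insertion and erasure. A deterministic encoder must distinguish all $2^k$ tables of the second task.

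**Part 2.** Take $\mathcal G$ from (T5). A task is a pair $(G,u)$, with $G\in\mathcal G$ on $[k]$ and $u\in[k]$. The learner outputs $1$ exactly when its first two tasks have the same graph and their vertices are adjacent in it.

For the upper bound, use the tape to hash graphs to $\lceil\log(N^2/\delta)\rceil$ bits. Store each task's hash and vertex. For each hash value, also store the subgraph induced on the vertices seen with that value, using the most recent graph with that value. This can be updated when a task arrives.

A stored subgraph on $s$ vertices belongs to $\mathcal G$, so it costs $O(s\log k)$ bits. With probability at least $1-\delta$, no two distinct graphs in the stream collide. In that event the memory determines the correct output for every retained set.

For the lower bound, suppose a merging scheme has capacity $C$ and error at most $1/10$. We turn it into adjacency labels, following the derandomization idea of Harms et al. (2022). By (3), messages have expected length $O(C+1)$. Truncating each at twenty times this bound raises the error on a pair to at most $1/5$.

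Take a majority over $O(\log k)$ independent repetitions. For any fixed $G$, a random choice of all coins is now correct on all vertex pairs with probability at least $1/2$. There are at most $2^{k^2}$ graphs. By a union bound, some list of $k^2+1$ coin choices contains a correct one for every graph.

Label vertex $u$ of $G$ by $u$, the index of a correct choice for $G$, and the messages of $(G,u)$ in both positions. The decoder places the smaller vertex first. These labels have $O((C+1)\log k)$ bits. By (T5), $C\ge k^{1/3}$ for infinitely many $k$. ∎

## D Excess-Risk Analysis

This appendix proves Theorem 5.1. Let $w^*$ minimize $F_P$. Since $F_P\in\mathcal F$, we have $w^*\in\mathcal W$ and $\nabla F_P(w^*)=0$.

### D.1 Erasing the Latest Task

Start from $w_0=0$. On task $f_t$, compute
$$v_t=\arg\min_{w\in\mathbb R^d}\Big\{f_t(w)+\frac{t-1}{4}\|w-w_{t-1}\|^2\Big\}.$$
Round each coordinate of $v_t-w_{t-1}$, without bias, to an adjacent multiple of $1/(t\sqrt d)$. Store the resulting integer vector. Add the rounded increment to $w_{t-1}$ and project onto $\mathcal W$ to obtain $w_t$. The stored list determines $w_t$, and removing its last entry exactly erases the latest task.

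The objective is $t/2$-strongly convex, and its gradient at $w_{t-1}$ has norm at most $4$. So $\|v_t-w_{t-1}\|\le8/t$. The stored vector thus has Euclidean norm at most $9\sqrt d$ and $\ell_1$ norm at most $9d$. The number of such integer vectors is at most
$$2^d\binom{10d}{d}\le(20e)^d<2^{6d}.$$

Applying strong convexity at $w^*$ gives
$$t\|v_t-w^*\|\le\|(t-1)(w_{t-1}-w^*)-2\nabla f_t(w^*)\|.$$
The vector $\nabla f_t(w^*)$ is independent of the past, has mean zero, and has norm at most $4$. Rounding adds variance at most $1/t^2$, and projection cannot increase the distance to $w^*$. Therefore
$$t^2\,\mathbb E\|w_t-w^*\|^2\le(t-1)^2\,\mathbb E\|w_{t-1}-w^*\|^2+65.$$
Summing and using smoothness gives $\mathcal E_n(P)\le\frac34\cdot65/n\le49/n$. ∎

### D.2 Deleting Arbitrary Tasks

**The tasks.** Let $k=\lceil6Bn\rceil$ and $r=k^{-1/d}/4$. By volume comparison, the ball of radius $1/2$ contains $k$ points $c_1,\dots,c_k$ at mutual distance at least $2r$.

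Put $\varphi(u)=u_1(1-\|u\|^2)_+^3$. This function is $C^2$. On the unit ball, with $s=1-\|u\|^2$,
$$\nabla\varphi=s^3e_1-6u_1s^2u,\qquad\nabla^2\varphi=-6s^2(e_1u^\top+ue_1^\top+u_1I)+24u_1s\,uu^\top.$$
Hence $\|\nabla\varphi\|\le7$ and $\|\nabla^2\varphi\|\le42$. For $j\in[k]$ and $z\in\{\pm1\}^k$, define
$$f_j(w)=\tfrac12\|w-2c_j\|^2,\qquad g_z(w)=\tfrac12\|w\|^2+\frac{r^2}{100}\sum_{i=1}^kz_i\,\varphi\Big(\frac{w-c_i}{r}\Big).$$
The supports of the bumps have disjoint interiors, so all these tasks belong to $\mathcal F$.

Let $P$ be uniform on $\{f_j,g_z\}$. Then $\nabla F_P(c_j)=z_jre_1/200$, and smoothness gives
$$F_P(c_j)-\min F_P\ge\tfrac13(r/200)^2.$$
By convexity, every point of the halfspace
$$O_{j,z}=\{w:z_j(w-c_j)_1\ge0\}$$
has at least this excess risk.

**Merging often outputs a point in this halfspace.** Apply Theorem 4.1 to the finite set of all $f_j$ and $g_z$. It gives a merging scheme of capacity at most $B$ that satisfies (1).

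Fix $j$, draw $z$ uniformly, and run the scheme on $n$ independent tasks from $P$. Let $\theta$ record which positions hold $g_z$, and let $M_g$ be the messages at those positions. The law of $(z,Z,\theta,M_g)$ does not depend on $j$. These messages are independent given $(z,Z,\theta)$, so (2) and the capacity bound give
$$\sum_{i=1}^kI(z_i;M_g\mid Z,\theta)\le I(z;M_g\mid Z,\theta)\le nB.$$
Given $(Z,\theta)$, the remaining messages are independent of $(z,M_g)$. Writing $W^{(j)}$ for the output, we obtain
$$\frac1k\sum_jI(z_j;W^{(j)})\le\frac{nB}{k}\le\frac16.$$

Guess $z_j$ as minus the sign of $(W^{(j)}-c_j)_1$, breaking ties arbitrarily. Let $h$ be binary entropy. Since $1-h(1/4)>1/6$, Fano's inequality and concavity of $h$ show that the error probability, averaged over $j$, is at least $1/4$.

A wrong guess implies $W^{(j)}\in O_{j,z}$. So for some fixed $(j,z)$, the merged model lies in $O_{j,z}$ with probability at least $1/4$.

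**Transfer to the learner.** Averaging (1) over streams, the output of $A$ lies in $O_{j,z}$ with probability at least $e^{-\varepsilon}(1/4-\delta)$. Since $k\le7Bn$ and $d\ge2$, we have $r^2\ge(Bn)^{-2/d}/112$. This proves the bound. For exactly erasing learners, use Corollary 4.2. ∎

### D.3 A Matching Merging Scheme

Here $C_d$ denotes constants depending only on $d$. For $l\ge0$, take a $2^{-l}$-net $\mathcal N_l\subset\mathcal W$ with
$$2^{ld}\le|\mathcal N_l|\le(5\cdot2^l)^d.$$
For $l\ge1$, assign each $u\in\mathcal N_l$ a nearest parent $\pi_l(u)\in\mathcal N_{l-1}$. Define
$$D_{0,u}f=\nabla f(u),\qquad D_{l,u}f=\nabla f(u)-\nabla f(\pi_l(u)).$$
Then $\|D_{l,u}f\|\le4\cdot2^{-l}$.

**Encoder.** Each task's tag selects a level $l$ with probability $1/((l+1)(l+2))$, a uniform $u\in\mathcal N_l$, and a uniform coordinate $a\in[d]$. The task stores one random sign with mean $(D_{l,u}f)_a/(4\cdot2^{-l})$. Discarding its sign and tag erases it exactly.

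A given triple $(l,u,a)$ is selected with probability
$$\rho_l=\frac{1}{(l+1)(l+2)\,d\,|\mathcal N_l|}.$$

**Merger.** We may assume $n$ is large in terms of $d$, since smaller $n$ are covered by enlarging $C_d$. Let $L$ be the largest integer such that $n\rho_l\ge\ln n$ for all $l\le L$. Then $L=O(\log n)$ and $2^{Ld}\ge n/(C_d\log^3n)$.

For $l\le L$, estimate $(D_{l,u}F_P)_a$ by summing the signs with tag $(l,u,a)$ and multiplying by $4\cdot2^{-l}/(n\rho_l)$. This estimate is unbiased. There are at most $n$ such triples, since each has probability at least $1/n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ every estimate has error at most
$$C\,2^{-l}\sqrt{\frac{\ln n}{n\rho_l}}\le C\,2^{-l}\sqrt{\frac{\rho_L}{\rho_l}}\le C_d\,2^{-l-(L-l)d/2}\le C_d\,2^{-L}.$$
The last step uses $d\ge2$.

Summing along parent chains estimates $\nabla F_P$ on $\mathcal N_L$ to within $C_d(L+1)2^{-L}$. Output the point $W_n\in\mathcal N_L$ with the smallest estimated gradient norm. Some net point lies within $2^{-L}$ of $w^*$, so
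$$\|\nabla F_P(W_n)\|\le C_d(L+1)2^{-L}.$$
By strong convexity, the excess risk is at most the square of this norm. The failure event contributes $O(1/n)$. Hence
$$\mathcal E_n(P)\le C_d\,n^{-2/d}(\log n)^{2+6/d}\le C_d\,n^{-2/d}\log^5n.\qquad∎$$
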